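# Horizontal Lifts on Grassmann Manifolds: Closed Forms and Finite Reflection Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the horizontal lift of a curve of $p$-planes in $\mathbb R^n$ can be obtained by quadratures. For $p\ge3$, consider a straight line $Y(t)=Y_0+tY_1$ of $n\times p$ matrices that does not split orthogonally and whose Gram determinant has $2p$ distinct zeros. Its lift has such a closed form if and only if its monodromy group is a finite Coxeter group. This requires $n\ge2p$, and then every irreducible finite Coxeter group of rank $p$ occurs. For $p=3$ and $n\ge 6$, there are exactly 51 classes of such lines with a given determinant. We also determine all symmetric matrices and all $p$ for which the invariant subspace (Oja) flow is solvable by quadratures.

**Mathematics Subject Classifications (2020):** 53C05, 14M15, 34M15, 20F55.

**Key words:** Grassmann manifold, noncompact Stiefel manifold, horizontal lift, parallel transport, Oja flow, monodromy, Coxeter group.

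## 1. Introduction

A moving subspace is usually stored as a moving basis $Y(t)$. Once an initial basis is chosen, there is exactly one way to continue it so that it moves orthogonally to its own span. This is the *horizontal lift*, also known from Kato's adiabatic transport [8].

Absil, Mahony and Sepulchre [1] build the Riemannian geometry of the Grassmann manifold $\mathrm{Grass}(p,n)$ on horizontal lifts to the set $\mathrm{ST}(p,n)$ of full-rank $n\times p$ matrices. Their metric, connection, geodesics and distance are explicit. Parallel transport is the exception: it is given by a differential equation whose coefficients involve the horizontal lift of the curve [1, Proposition 3.5].

Besides geodesics, two families of explicit curves arise in [1]. The first consists of the straight lines $Y_0+tY_1$, which include the lines of the affine charts. The second consists of the trajectories $\mathrm{span}(e^{tA}Y_0)$ of the vector field whose zeros are the invariant subspaces of $A$. Can these curves be lifted in closed form?

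Edelman, Arias and Smith [5] solve the transport equation along geodesics. Their formula and the differential equation of [1] are the results recorded in the survey [2, Section 3.6]. Nguyen and Sommer [11] treat other matrix manifolds, again along geodesics. For the second family, the lift is Oja's flow [12]. Yan, Helmke and Moore [16] solve a Riccati equation that determines it up to a time-dependent orthogonal factor. Negative results, with the notion of closed form used below, are due to Wang and Lim [15] for Stiefel geodesics and to Park [13] for a neural gradient flow. We know of no earlier treatment of our question.

In the present paper, we show that the obstruction is a group generated by reflections, which come from the complex times at which $Y^TY$ is singular. For lines with $2p$ distinct such times, we classify the lifts that have a closed form (Theorem 3.4). Almost no line has one when $3\le p<n$. The exceptions are governed by the finite Coxeter groups, including $H_4$ and $E_8$. Generating tuples of reflections play a similar role in the classification of algebraic Painlevé solutions by Dubrovin and Mazzocco [4]. The additional difficulty here is to realize a tuple by a line in a *Euclidean* space.

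For symmetric $A$, we decide in all cases whether Oja's flow is solvable by quadratures (Theorem 4.1). In particular, if $A$ has at least four distinct eigenvalues and $3\le p<n$, then almost no solution has a closed form.

Section 2 sets up the lifting equation and recalls the required differential Galois theory. Straight lines are studied in Section 3. Oja's flow and parallel transport are treated in Section 4. Two lemmas are proved in the appendices.

## 2. The Lifting Equation

### 2.1. HORIZONTAL CURVES

Let $Y(t)$ be an $n\times p$ matrix of entire functions, and put
$$G=Y^TY,\qquad B=Y^T\dot Y,\qquad \Delta=\det G\not\equiv0 .$$
Transposition and orthogonality never involve complex conjugation.

The curve $X=YN^{-1}$ is horizontal, i.e., $X^T\dot X=0$, if and only if
$$\dot N=NG^{-1}B. \tag{1}$$
Then $X^TX$ is constant. When this constant is $I$, the conditions on $N$ are equivalent to
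$$N^TN=G,\qquad N^T\dot N=B. \tag{2}$$

Continuing a solution of (2) along a loop $\gamma$ that avoids the zeros of $\Delta$ turns $N$ into $\rho(\gamma)N$, with $\rho(\gamma)\in O_p(\mathbb C)$. The image $\Gamma$ of $\rho$ is the *monodromy group*.

### 2.2. CLOSED FORMS

A function has a *closed form* if it is Liouvillian. This means that it belongs to a field obtained from $\mathbb C(t)$ by finitely many adjunctions of algebraic functions, antiderivatives, and exponentials of antiderivatives.

Suppose that the entries of $Y$ lie in a field $K$ generated over $\mathbb C(t)$ by finitely many functions $e^{\lambda t}$. We use the following facts about the differential Galois group of (1) over $K$; see [14, Theorems 1.43 and 5.8].

* **(F1)** $N$, or equivalently $X$, has a closed form if and only if the Galois group has a solvable subgroup of finite index.
* **(F2)** The Galois group contains $\Gamma$. If $K=\mathbb C(t)$ and all singular points are regular, it is the Zariski closure of $\Gamma$. In that case $N$ is algebraic when $\Gamma$ is finite.

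For $p\le2$ there is always a closed form. For $p=1$, normalize $Y$. For $p=2$, let $q_1,q_2$ be the Gram–Schmidt basis of $Y$ and take
$$X=[\,q_1\cos\phi-q_2\sin\phi\ \mid\ q_1\sin\phi+q_2\cos\phi\,],\qquad \dot\phi=q_2^T\dot q_1 . \tag{3}$$

### 2.3. REFLECTIONS

For $\alpha\in\mathbb C^p$ with $\alpha^T\alpha=1$, let $r_\alpha=I-2\alpha\alpha^T$ be the reflection with *normal* $\alpha$, and let
$$E_\alpha(z)=I-\alpha\alpha^T+\sqrt z\,\alpha\alpha^T .$$

**PROPOSITION 2.1** (Local form). *Near a simple zero $\tau$ of $\Delta$, every branch of a solution of (2) has the form*
$$N(t)=E_\alpha(t-\tau)H(t) \tag{4}$$
*with $H$ holomorphic and invertible. Its monodromy around $\tau$ is $r_\alpha$.*

*Proof.* The adjugate of $G(\tau)$ has rank at most one. So $G^{-1}B$ has at most a simple pole, with residue of rank at most one. Since $\dot G=B+B^T$, we have $\mathrm{trace}(G^{-1}B)=\dot\Delta/(2\Delta)$, and the residue has trace $1/2$.

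The residue is therefore half a rank-one idempotent, and no two of its eigenvalues differ by a nonzero integer. The local theory of regular singular points gives $N=(t-\tau)^{P/2}H$ with $P$ a rank-one idempotent. The monodromy $I-2P$ is an orthogonal involution, hence symmetric. Thus $P=\alpha\alpha^T$. □

Call a set of normals *connected* if it cannot be divided into two nonempty, mutually orthogonal parts. The next lemma is a variant of an alternative of Deligne [3, §4.4]. It is proved in Appendix A.

**LEMMA 2.2.** *The reflections in a connected spanning set of normals generate an irreducible group, which is either finite or Zariski dense in $O_p(\mathbb C)$.*

## 3. Straight Lines in $\mathrm{ST}(p,n)$

### 3.1. NORMAL FORM

Let $Y(t)=Y_0+tY_1$ be real. We call the line *simple* if $\Delta$ has $2p$ distinct zeros. Then $Y_1$ has full rank. No zero is real, because $\Delta\ge0$ on $\mathbb R$.

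The lines $Y$ and $QYM$, with $Q\in O_n$ and $M\in\mathrm{GL}_p$ real and constant, are called *equivalent*. Every simple line is equivalent to one of the form
$$Y(t)=\begin{bmatrix}tI+C\\ D\end{bmatrix}.$$
We use this form from now on. With $S=D^TD$,
$$G=(tI+C)^T(tI+C)+S,\qquad B=tI+C^T, \tag{5}$$
and $\Delta$ is monic. Two such lines are equivalent if and only if their pairs $(C,S)$ are simultaneously orthogonally similar.

The line *splits* if $C$ and $S$ commute with a real orthogonal projector other than $0$ and $I$. It is then equivalent to $[Y'\mid Y'']$, where $Y'$ and $Y''$ are simple lines that move in fixed orthogonal subspaces and can be lifted separately. Otherwise the line is *indecomposable*. In view of (3), only indecomposable lines with $p\ge3$ remain to be decided.

### 3.2. MONODROMY

By (5), $G^{-1}B=t^{-1}I+O(t^{-2})$ at infinity. Hence all singular points of (1) are regular, and there is a unique solution for which $N/t$ is holomorphic at infinity with value $I$. This solution has real Laurent coefficients and satisfies (2). Comparing coefficients in (2) gives
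$$N(t)=tI+C+\frac{S}{2t}+O(t^{-2}). \tag{6}$$

Let $t_1,\dots,t_p$ be the zeros of $\Delta$ in the upper half-plane. Fix standard loops $\gamma_1,\dots,\gamma_p$ in that half-plane, based at infinity, such that $\gamma_k$ encircles $t_k$ and $\gamma_1\cdots\gamma_p$ is homotopic to the real axis. Let $\bar\gamma_k$ be their mirror images. The fundamental group of the sphere minus the zeros is generated by these $2p$ loops, with the single relation
$$\gamma_1\cdots\gamma_p=\bar\gamma_1\cdots\bar\gamma_p. \tag{7}$$
Write $\rho(\gamma_k)=r_k=r_{\alpha_k}$. Since the expansion of $N$ is real, $\rho(\bar\gamma_k)=\bar r_k$.

More generally, call a matrix germ $N$ at infinity *admissible* for $\Delta$ if

* $N/t$ is holomorphic at infinity with value $I$;
* $N$ continues as an invertible matrix away from the zeros of $\Delta$, with monodromy $N\mapsto\rho(\gamma)N$;
* its branches have the form (4) at each zero.

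**PROPOSITION 3.1** (Rigidity).

(i) *If $N,\tilde N$ are admissible for $\Delta$ and a matrix $T$ satisfies $T\rho=\tilde\rho T$, then $TN=\tilde NT$.*

(ii) *The normals $\alpha_k,\bar\alpha_k$ of a simple line span $\mathbb C^p$.*

(iii) *They form a connected set if and only if the line is indecomposable.*

*Proof.* (i) The function $\tilde N^{-1}TN$ is single-valued. Since $Tr_\alpha=r_{\tilde\alpha}T$ implies $TE_\alpha=E_{\tilde\alpha}T$, it equals $\tilde H^{-1}TH$ near a zero. It is thus entire and tends to $T$ at infinity, so it equals $T$.

(ii) Let $v$ be orthogonal to all the normals. Then $N^{-1}v$ is single-valued, equals $H^{-1}v$ near each zero, and vanishes at infinity. So $v=0$.

(iii) Suppose that the normals fall into two orthogonal parts. As $\alpha_k^T\bar\alpha_k>0$, each part is stable under conjugation. By (ii), their spans are complementary. The projector onto one along the other is therefore real and orthogonal, and it commutes with $\Gamma$. By (i) and (6), it commutes with $C$ and $S$.

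Conversely, let an orthogonal projector $P\ne0,I$ commute with $C$ and $S$. It commutes with $N$, by uniqueness of the normalized solution, and hence with $\Gamma$. Each normal then lies in the range or the kernel of $P$. Both cases occur by (ii). □

### 3.3. LINES WITH PRESCRIBED REFLECTIONS

To construct a line from its monodromy, we must show that the coefficient $S$ in (6) has the form $D^TD$. We use a vector-valued version of the argument showing that half-plane capacity is positive; cf. [9, Section 3.4].

**LEMMA 3.2** (Positivity). *Let $N$ be admissible, with real Laurent coefficients and expansion (6), where $S=S^T$. Suppose that $\alpha_1,\dots,\alpha_p$ are real and linearly independent. Then $S$ is positive definite.*

*Proof.* Fix a real unit vector $v$. On the upper half-plane put
$$y=\operatorname{Im}t,\qquad f=\operatorname{Im}(Nv),\qquad u=\|f\|.$$
The monodromy is real orthogonal, so $u$ is single-valued. It is continuous by (4). As the norm of a harmonic vector function, it is subharmonic away from the $t_k$, and these points are removable.

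The function $u-y$ vanishes on the real axis and tends to zero at infinity. By the maximum principle, either $u<y$ throughout the open half-plane or $u\equiv y$.

Suppose that $u\equiv y$, and write $f=ye$ with $\|e\|=1$. Taking the Laplacian of $\|f\|^2=y^2$ gives
$$1=\|\nabla f\|^2=1+y^2\|\nabla e\|^2 .$$
So $e$ is constant, and $e=v$ by (6). Then $f=yv$ is single-valued and $r_kv=v$ for all $k$. This contradicts the independence of the normals.

Hence $y-u$ is positive and superharmonic. Hopf's boundary lemma, applied at the origin of the coordinate $-1/t$, gives $y-u(iy)\ge c/y$ for some $c>0$ and all large $y$. On the other hand, (6) gives
$$y-u(iy)=\frac{v^TSv}{2y}+O(y^{-2}).$$
Thus $v^TSv>0$. □

**THEOREM 3.3** (Lines with bounded monodromy). *Let $\Delta$ be a monic real polynomial of degree $2p$ with distinct nonreal zeros, and fix the loops $\gamma_k$.*

(i) *If a simple line with determinant $\Delta$ has a bounded monodromy group, then $\alpha_1,\dots,\alpha_p$ are real and linearly independent, and $S$ is positive definite. In particular, $n\ge2p$.*

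(ii) *If $n\ge2p$, every $p$-tuple of real reflections with independent normals is the tuple $(r_1,\dots,r_p)$ of a simple line with determinant $\Delta$. The pair $(C,S)$ is unique.*

*Proof.* (i) The matrix $r_k\bar r_k\in\Gamma$ is Hermitian and positive definite, with determinant one. Its powers are bounded, so it is $I$. Thus $r_k$ is real, and so is $\alpha_k$. Now apply Proposition 3.1(ii) and Lemma 3.2. Finally, $p=\operatorname{rank}D\le n-p$.

(ii) Uniqueness follows from Proposition 3.1(i) with $T=I$.

For existence, put $\rho(\gamma_k)=\rho(\bar\gamma_k)=r_k$, which respects (7). Let $\mathcal E$ be the sheaf on the Riemann sphere of multivalued holomorphic $\mathbb C^p$-valued functions that have monodromy $\rho$ and are bounded near the zeros of $\Delta$. Near a zero $\tau$, its sections are the functions $E_\alpha(t-\tau)h(t)$ with $h$ holomorphic. So $\mathcal E$ is a vector bundle of rank $p$. The squared determinant identifies $(\det\mathcal E)^{2}$ with the sheaf of functions vanishing at the $2p$ zeros. Hence $\deg\mathcal E=-p$.

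As usual for unitary monodromy (cf. [10]), global sections are constant. Indeed, for such a section $f$, the function $\|f\|^2$ is single-valued and subharmonic on the sphere. It is therefore constant, and its Laplacian $4\|\dot f\|^2$ vanishes. A constant section is fixed by all the $r_k$, so it is zero.

By the Birkhoff–Grothendieck theorem [6], $\mathcal E=\bigoplus_j\mathcal O(d_j)$. We have shown that $d_j\le-1$ and $\sum d_j=-p$. Thus all $d_j=-1$, and the bundle obtained by allowing a simple pole at infinity is trivial. A basis of its sections, normalized at infinity, forms the columns of an admissible matrix $N$ with monodromy $\rho$. The germ $\overline{N(\bar t)}$ is admissible with the same monodromy. By Proposition 3.1(i), $N$ has real Laurent coefficients.

Define $C$ and $S$ by (6). The functions $N^TN$ and $N^T\dot N$ are single-valued. They are holomorphic at the zeros, because
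$$E_\alpha(z)^2=I+(z-1)\alpha\alpha^T,\qquad E_\alpha(z)E_\alpha'(z)=\tfrac12\alpha\alpha^T .$$
So they are polynomials. The coefficient of $1/t$ in $N^T\dot N$ is $(S^T-S)/2$, whence $S=S^T$. The two polynomials are then those of (5). The determinant of the first is monic of degree $2p$ and vanishes at the zeros of $\Delta$, so it equals $\Delta$.

By Lemma 3.2, $S=D^TD$ for some real $(n-p)\times p$ matrix $D$. The resulting line satisfies (2) with the given $N$. □

### 3.4. LINES WITH A CLOSED-FORM LIFT

By a finite Coxeter group we mean a finite group generated by real reflections [7].

**THEOREM 3.4** (Closed forms). *Let $3\le p<n$.*

(i) *For an indecomposable simple line, exactly one of the following holds.*

* *$\Gamma$ is an irreducible finite Coxeter group of rank $p$, the lift is algebraic, and $n\ge2p$.*
* *The Galois group is $O_p(\mathbb C)$ and the lift has no closed form.*

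(ii) *Let $n\ge2p$ and let $\Delta$ be as in Theorem 3.3. The equivalence classes of lines of the first kind with determinant $\Delta$ correspond bijectively to the $O_p$-conjugacy classes of ordered $p$-tuples of real reflections generating an irreducible finite Coxeter group of rank $p$. Their number is finite and independent of $\Delta$. For $p=3$ it is $51$.*

(iii) *For almost every $(Y_0,Y_1)$, the lift has no closed form.*

*Proof.* Statement (i) combines Proposition 3.1, Lemma 2.2, Theorem 3.3(i), (F1) and (F2).

(ii) An orthogonal similarity of $(C,S)$ conjugates $N$ and the $r_k$ by the same matrix. So the bijection follows from Theorem 3.3(ii) and Proposition 3.1(iii). Up to conjugacy, there are finitely many irreducible finite Coxeter groups of each rank $p\ge3$.

In rank three, these are $A_3$, $B_3$ and $H_3$. We count their unordered generating triples of reflections.

* In $A_3$, they are the $16$ trees on four labelled vertices.
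* In $B_3$, a triple consists of one of the $3$ coordinate reflections and one of the $12$ pairs of signed transpositions with different supports. This gives $36$.
* In $H_3$, we remove from the $\binom{15}3=455$ triples the $6\binom53+10=70$ dependent ones and the $5$ orthogonal ones. The other $380$ are connected. They generate $H_3$, since $H_3$ has no element of order four and so contains neither $A_3$ nor $B_3$.

The normalizers in $O_3/\{\pm I\}$ have orders $24$, $24$ and $60$. By Schur's lemma, they act freely on ordered generating triples. The total is
$$6\left(\frac{16}{24}+\frac{36}{24}+\frac{380}{60}\right)=4+9+38=51 .$$

(iii) Simplicity is a Zariski open condition, and the first example of Section 3.5, padded with zero rows, satisfies it. Almost every $C$ has a symmetric part with distinct eigenvalues and a skew part with no zero off-diagonal entry in the corresponding eigenbasis. Such a $C$ commutes with no nontrivial orthogonal projector. So almost every line is simple and indecomposable. By (i), this settles the case $n<2p$.

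Let $n\ge2p$. Then $(C,S)$ ranges over an open set of dimension $p^2+p(p+1)/2$. Where the polynomial map $(C,S)\mapsto\Delta$ has maximal rank, its fibres have dimension at least
$$p^2+p(p+1)/2-2p>\dim O_p .$$
By (ii), the Borel set of pairs of the first kind meets each fibre in finitely many $O_p$-orbits. It is null by Fubini's theorem. Its preimage in the space of lines is null too, because $D\mapsto D^TD$ is a submersion at matrices of full rank. □

### 3.5. TWO EXAMPLES

Let $n=p+1$ and let $Y(t)$ have columns $e_j+te_{j+1}$. The Cauchy–Binet formula gives $\Delta=1+t^2+\cdots+t^{2p}$, so the line is simple. A simple line with $k$ columns cannot stay in a $k$-dimensional space, since its determinant would be a square. A splitting would therefore require $n\ge p+2$. By Theorem 3.4(i), already the line
$$\begin{bmatrix}1&0&0\\ t&1&0\\ 0&t&1\\ 0&0&t\end{bmatrix}$$
has no closed-form horizontal lift.

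Lines of type $A_p$ can be written down explicitly. Take real $b_0<\dots<b_p$ and $w_0,\dots,w_p>0$. Let $x_i(t)$ be the solution of the secular equation
$$\sum_{j=0}^p\frac{w_j}{b_j-x}=t$$
that tends to $b_i$ at infinity, and put $M_{ij}=w_j/(b_j-x_i(t))$. Then $M=tI+M_0+t^{-1}L+O(t^{-2})$, where $M_0$ and $L$ have zero row sums and
$$(M_0)_{ij}=\frac{w_j}{b_j-b_i},\qquad L_{ij}=-\frac{w_iw_j}{(b_i-b_j)^2}\qquad(i\ne j).$$

Let the columns of $Q$ be an orthonormal basis of $(1,\dots,1)^\perp$, and put $N=Q^TMQ$. Monodromy permutes the rows of $M$, so $N^TN$ and $N^T\dot N$ are single-valued. Near each finite point $\tau$, the algebraic function $N$ is bounded and $\dot N=o(|t-\tau|^{-1})$. So both products are polynomials. As in Theorem 3.3, $YN^{-1}$ is the horizontal lift of the line with
$$C=Q^TM_0Q,\qquad S=2Q^TLQ .$$
Here $S$ is positive definite because $L$ is the Laplacian of a connected graph. If the secular function has $2p$ distinct critical values, the line is simple and $\Gamma$ is the symmetric group on $p+1$ letters.

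## 4. Applications

### 4.1. THE INVARIANT SUBSPACE FLOW

The vector field of [1, (27)] defines on $\mathrm{ST}(p,n)$ the flow
$$\dot X=\bigl(I-X(X^TX)^{-1}X^T\bigr)AX,\qquad X(0)=Y_0 . \tag{8}$$
For orthonormal $Y_0$, this is Oja's flow. The solution is the horizontal lift of $Y(t)=e^{tA}Y_0$. Whether it has a closed form depends only on the span of $Y_0$.

**THEOREM 4.1** (Oja flow). *Let $A$ be real symmetric with $d$ distinct eigenvalues, and let $1\le p<n$. Every solution of (8) has a closed form in each of the following cases:*

(a) *$p\le2$;*

(b) *$d\le2$;*

(c) *$d=3$, and either $p=n-1$ or at most one eigenvalue is multiple.*

*In all other cases, the solution has no closed form for almost every $Y_0$. More precisely, it has none whenever the entries of $Y_0$ are algebraically independent over the field generated by the entries of $A$.*

The negative part rests on two minimal cases, which are computed in Appendix B.

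**LEMMA 4.2.** *Let $p=3$ and let $A$ be real diagonal. Suppose that either $n=4$ and the eigenvalues are distinct, or $n=5$ and their multiplicities are $2,2,1$. For some complex $Y_0$, the function $\Delta$ has three simple zeros whose monodromy reflections, along suitable loops, satisfy*
$$\det(I-r_1r_2r_3)\ne0,\qquad \mathrm{trace}(r_1r_2r_3)\ne\mathrm{trace}(r_1r_2)-2,\qquad (r_1r_2)^{60}\ne I. \tag{9}$$

*Proof of Theorem 4.1.* Case (a) is (3). In case (b), $G=e^{2at}G_1+e^{2bt}G_2$ with $G_1+G_2$ positive definite, and $B=\dot G/2$. A constant change of basis makes $G$ diagonal, and then $N=G^{1/2}$.

In case (c), the intersections of $\mathrm{span}(Y_0)$ with the eigenspaces have total dimension at least $p-2$. Indeed, if $p=n-1$, each of the three eigenspaces loses at most one dimension. Otherwise one eigenspace has codimension two. The sum of these intersections and its orthogonal complement are both invariant under $A$. So the problem reduces to (a).

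In the remaining cases, either $d\ge4$ and $3\le p\le n-1$, or $d=3$, two eigenvalues are multiple, and $3\le p\le n-2$. Thus $A$ has an invariant subspace on which Lemma 4.2 applies, with room for $p-3$ further orthonormal eigenvectors in its complement. Append these to the matrix given by the lemma, and call the result $Y_*$.

The first condition in (9) shows that the three normals are independent, since a vector orthogonal to all of them is fixed by $r_1r_2r_3$. The second shows that $\alpha_3$ is not orthogonal to both $\alpha_1$ and $\alpha_2$. The third gives $\alpha_1^T\alpha_2\ne0$. It also shows that the group $\langle r_1,r_2,r_3\rangle$ is infinite: a finite subgroup of $O_3(\mathbb C)$ is conjugate to a real one, and every element of $A_3$, $B_3$ or $H_3$ has order dividing $60$. By Lemma 2.2, this group is Zariski dense in $O_3(\mathbb C)$.

For all complex $Y_0$ near $Y_*$, the three simple zeros persist and their normals span a nondegenerate three-dimensional space. Conditions (9) still hold on that space, by continuity. So, on an open subset of $\mathbb C^{n\times p}$, the Galois group over $K=\mathbb C(t,e^{\lambda_1t},\dots,e^{\lambda_dt})$ has no solvable subgroup of finite index. Here the $\lambda_i$ are the eigenvalues of $A$.

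It remains to pass to real initial values. Let $k$ be the countable field generated by the entries and the eigenvalues of $A$. The open set contains a matrix $Y_0'$ whose entries are algebraically independent over $k$. If $Y_0$ is as in the theorem, there is a field automorphism $\sigma$ of $\mathbb C$ that fixes $k$ and sends $Y_0'$ to $Y_0$.

Let $\sigma$ act on the coefficients of Laurent series at $t=0$. It commutes with differentiation, fixes $e^{tA}$, and maps $K$ onto itself. It sends the solution of (1) for $Y_0'$ with $N(0)=I$ to the corresponding solution for $Y_0$. The two Galois groups are therefore isomorphic as abstract groups, and (F1) applies. Finally, algebraic independence over $k$ holds for almost every real $Y_0$. □

### 4.2. PARALLEL TRANSPORT

Represent a tangent vector to $\mathrm{Grass}(p,n)$ by $ZX^T$, where $Z$ is its horizontal lift at an orthonormal basis $X$. This matrix does not depend on the basis. We say that parallel transport along a curve has a closed form if all parallel fields do.

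**COROLLARY 4.3.** *If $3\le p<n$, parallel transport has no closed form along almost every straight line. For symmetric $A$, it has a closed form along all trajectories $\mathrm{span}(e^{tA}Y_0)$ if each of $p$ and $n-p$ falls under one of the cases (a)–(c). Otherwise it has none along almost every trajectory.*

For instance, if $n\ge5$ and $d\ge4$, the negative conclusion holds for every $1\le p<n$.

*Proof.* Let $X$ and $X_\perp$ be orthonormal horizontal lifts of the curve and of its orthogonal complement. By [1, Proposition 3.5], a field $ZX^T$ is parallel if and only if the columns of $\dot Z$ lie in $\mathrm{span}(X)$. So the parallel fields are $X_\perp MX^T$ with $M$ constant.

They include $T=zx^T$ for any columns $x$ of $X$ and $z$ of $X_\perp$. Since $T^TT=xx^T$ and $TT^T=zz^T$, parallel transport has a closed form if and only if both $X$ and $X_\perp$ do. Now use Theorems 3.4 and 4.1, noting that the complement of a trajectory of $A$ is a trajectory of $-A$. □

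## 5. Conclusion

For simple straight lines, the horizontal lift has a closed form exactly when every indecomposable summand with at least three columns has a finite Coxeter group as its monodromy. These summands are classified by their determinant and a generating tuple of reflections. For Oja's flow with symmetric $A$, solvability depends only on $p$ and the eigenvalue multiplicities.

We have not classified nonsimple lines or flows of nonsymmetric matrices. Nor do we claim that the orthogonal complement of a Coxeter line has a closed-form lift.

## Appendix A. Groups Generated by Reflections

We prove Lemma 2.2. Let $\Gamma$ be the group. A nonzero invariant subspace fails to be orthogonal to some normal, and hence contains it. By connectedness it contains all the normals. So $\Gamma$ is irreducible.

Suppose that $\Gamma$ is infinite, and let $\mathfrak h\ne0$ be the Lie algebra of its Zariski closure. Since $\Gamma$ contains a reflection, it suffices to prove $\mathfrak h=\mathfrak{so}_p$. This is clear for $p=2$, so let $p\ge3$. The $\Gamma$-translates of a simple $\mathfrak h$-submodule span $\mathbb C^p$. Thus $\mathbb C^p$ is a semisimple $\mathfrak h$-module, and $\Gamma$ permutes its isotypic components transitively.

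Suppose that there are several components. If a reflection $r$ moves a component, the rank-one map $r-I$ is injective on it. So that component is a line, and the normal of $r$ has nonzero coordinates exactly in this line and its image. In particular, $r$ moves no other component. By transitivity, all components are lines $V_\chi$, indexed by distinct weights $\chi$.

The bilinear form pairs $V_\chi$ with $V_{-\chi}$. A reflection that exchanges $\chi$ and $\chi'\neq\chi$ also exchanges $-\chi$ and $-\chi'$, which forces $\chi'=-\chi$. Then $V_\chi+V_{-\chi}$ is $\Gamma$-invariant, contradicting $p\ge3$. Hence there is only one component, and every nonzero $\mathfrak h$-submodule is faithful.

Choose a normal $\alpha$ with $U=\mathfrak h\alpha\ne0$. Note that $U\subset\alpha^\perp$, and write $u\wedge\alpha=u\alpha^T-\alpha u^T$. For $Z\in\mathfrak h$,
$$Z-r_\alpha Zr_\alpha=2(Z\alpha)\wedge\alpha ,$$
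so $U\wedge\alpha\subset\mathfrak h$. The space $V=U+\mathbb C\alpha$ is a submodule, because for $u\in U$
$$Zu=[Z,u\wedge\alpha]\alpha+(u\wedge\alpha)Z\alpha\in V .$$
A complementary submodule $V'$ is mapped by $U\wedge\alpha$ into $V\cap V'=0$. It is not faithful, so it is zero. Thus $U=\alpha^\perp$. Finally, $\alpha^\perp\wedge\alpha$ generates $\mathfrak{so}_p$. □

## Appendix B. Two Monodromy Computations

We prove Lemma 4.2. Let the columns of $W(t)=e^{-tA}W_0$ be a basis of the orthogonal complement of $Y(t)$, and put $F=W^TW$. Complementary maximal minors of $Y$ and $W$ are proportional up to sign. By Cauchy–Binet, $\det F$ and $\Delta$ have the same zeros, with multiplicities. The columns $x$ of the horizontal lift satisfy
$$W^Tx=0,\qquad \dot x=-WF^{-1}\dot W^Tx. \tag{10}$$
Since $A$ is symmetric,
$$(W^{(j)})^TW=2^{-j}F^{(j)}. \tag{11}$$
We also use the standard fact that the local monodromy of $t\dot z=(R+O(t))z$ has eigenvalues $e^{2\pi i\mu}$, where $\mu$ runs over the eigenvalues of $R$.

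In each case we construct a family $F_{\varepsilon,\delta}$. Its determinant has a triple zero at $t=0$ when $\varepsilon=\delta=0$. For small $\varepsilon\ne0$ and $\delta=0$, this becomes a double zero at $0$ and a simple zero. For much smaller $\delta\neq0$, the double zero splits into two simple ones.

Choose the loops so that $r_1r_2$ corresponds to a circle around this pair, and $r_1r_2r_3$ to a circle around all three zeros. By continuity, the spectra of these products can be made arbitrarily close to those of the local monodromies at the double and the triple zero. We shall find these to be
$$\{1,e^{\pm\pi i\phi}\}\qquad\text{and}\qquad\{-1,e^{\pm\pi i\theta}\},$$
with $\phi$, $\theta$ and $\theta\pm\phi$ irrational. This implies (9).

### B.1. FOUR DISTINCT EIGENVALUES

Here $W$ is a vector $w$, and $F=\sum c_ie^{-2\lambda_it}$ with arbitrary complex $c_i$. Choose the $c_i$ so that
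$$F=\delta+\varepsilon t^2+t^3+O(t^4).$$
A nonzero combination of three exponentials has no triple zero. So all $c_i$ are nonzero for small $\varepsilon,\delta$.

By Vandermonde's determinant, $s_j=(w^{(j)})^Tx$, $j=1,2,3$, are coordinates on $w^\perp$, and $s_4$ is a constant combination of them. Equations (10) and (11) give
$$\dot s_j=s_{j+1}-2^{-j}\frac{F^{(j)}}{F}\,s_1 .$$
Suppose that $F$ has a zero of order $m$ at $0$. In the variables $z_j=t^{j-1}s_j$,
$$R=\begin{bmatrix}-m/2&1&0\\ -m(m-1)/4&1&1\\ -m(m-1)(m-2)/8&0&2\end{bmatrix}.$$
For $m=2$ the eigenvalues are $2$ and $\pm1/\sqrt2$. For $m=3$ they are $1/2$ and $(1\pm\sqrt7)/2$. Thus $\phi=\sqrt2$ and $\theta=1+\sqrt7$.

The same computation for three distinct eigenvalues, with $n=3$ and $p=2$, gives the leading $2\times2$ block of $R$. The monodromy at a double zero then has eigenvalues $e^{\pm\pi i\sqrt2}$.

### B.2. EIGENVALUES $a,a,b,b,c$

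Let $f_1=t+O(t^2)$ be a combination of $e^{-2at}$ and $e^{-2bt}$. Let $f_2=t^2+O(t^3)$ be a combination of these and $e^{-2ct}$. All five coefficients are nonzero. Put
$$F=\begin{bmatrix}f_2+\delta e^{-2ct}&\varepsilon f_1\\ \varepsilon f_1&f_1+2\varepsilon^2e^{-2at}\end{bmatrix}.$$
For small $\varepsilon,\delta$, the matrix coefficients of $e^{-2at}$ and $e^{-2bt}$ are invertible. They factor continuously as $W_a^TW_a$ and $W_b^TW_b$, with diagonal factors at $\varepsilon=\delta=0$. So $F=W^TW$ for some $W=[w_1\mid w_2]$ in which only $w_1$ has a component in the $c$-eigenspace. The vectors $w_1,\dot w_1,\ddot w_1,w_2,\dot w_2$ form a basis of $\mathbb C^5$.

At $\varepsilon=\delta=0$, the system is the orthogonal sum of two systems, with $F=f_2$ and $F=f_1$. By Section B.1 and Proposition 2.1, its monodromy has eigenvalues $e^{\pm\pi i\sqrt2}$ and $-1$. Thus $\theta=\sqrt2$.

For $\varepsilon\ne0$ and $\delta=0$, we have $\det F=\varepsilon^2t^2+O(t^3)$. A small $\delta\ne0$ splits this zero, since $F_{22}(0)\ne0$. To compute its monodromy, take $\delta=0$ and divide $w_2$ by $\varepsilon$. Up to factors $1+O(t)$, we then have $F_{11}=t^2$, $F_{12}=t$ and $F_{22}=2$. Put
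$$z=(\dot w_1^Tx,\ t\,\ddot w_1^Tx,\ t\,\dot w_2^Tx),\qquad h=F^{-1}\dot W^Tx .$$
Modulo terms $O(t)z$, we have $t^2h_1=2z_1-z_3$ and $th_2=z_3-z_1$. To the same order, (10) and (11) give
$$t\dot z_1=z_2-t^2h_1-\tfrac12th_2,\qquad t\dot z_2=z_2-\tfrac12t^2h_1,\qquad t\dot z_3=z_3-\tfrac12t^2h_1 .$$
Therefore
$$R=\begin{bmatrix}-3/2&1&1/2\\ -1&1&1/2\\ -1&0&3/2\end{bmatrix},$$
with eigenvalues $1$ and $\pm\sqrt3/2$. Thus $\phi=\sqrt3$, and Lemma 4.2 is proved. □

## References

1. Absil, P.-A., Mahony, R. and Sepulchre, R.: Riemannian geometry of Grassmann manifolds with a view on algorithmic computation, *Acta Appl. Math.* **80** (2004), 199–220.
2. Bendokat, T., Zimmermann, R. and Absil, P.-A.: A Grassmann manifold handbook: Basic geometry and computational aspects, arXiv:2011.13699.
3. Deligne, P.: La conjecture de Weil. II, *Publ. Math. IHÉS* **52** (1980), 137–252.
4. Dubrovin, B. and Mazzocco, M.: Monodromy of certain Painlevé-VI transcendents and reflection groups, *Invent. Math.* **141** (2000), 55–147.
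5. Edelman, A., Arias, T. A. and Smith, S. T.: The geometry of algorithms with orthogonality constraints, *SIAM J. Matrix Anal. Appl.* **20** (1998), 303–353.
6. Grothendieck, A.: Sur la classification des fibrés holomorphes sur la sphère de Riemann, *Amer. J. Math.* **79** (1957), 121–138.
7. Humphreys, J. E.: *Reflection Groups and Coxeter Groups*, Cambridge Univ. Press, 1990.
8. Kato, T.: On the adiabatic theorem of quantum mechanics, *J. Phys. Soc. Japan* **5** (1950), 435–439.
9. Lawler, G. F.: *Conformally Invariant Processes in the Plane*, Amer. Math. Soc., 2005.
10. Mehta, V. B. and Seshadri, C. S.: Moduli of vector bundles on curves with parabolic structures, *Math. Ann.* **248** (1980), 205–239.
11. Nguyen, D. and Sommer, S.: Parallel transport on matrix manifolds and exponential action, arXiv:2408.06054.
12. Oja, E.: Neural networks, principal components, and subspaces, *Internat. J. Neural Systems* **1** (1989), 61–68.
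13. Park, Y.: Absence of closed-form descriptions for gradient flow in two-layer narrow networks, arXiv:2408.08286.
14. van der Put, M. and Singer, M. F.: *Galois Theory of Linear Differential Equations*, Springer, 2003.
15. Wang, R. T. and Lim, L.-H.: No closed-form formula for Stiefel geodesics, arXiv:2610.37568.
16. Yan, W.-Y., Helmke, U. and Moore, J. B.: Global analysis of Oja's flow for neural networks, *IEEE Trans. Neural Networks* **5** (1994), 674–683.
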